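# Split Proactive Service: Turning Partial Downloads into Prediction Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proactive resource allocation model of El Gamal, Tadrous and Eryilmaz, every request is served whole. We ask what is gained when each file is cut into $m$ pieces, so that the network can download a part of many predicted files instead of all of a few. We answer this for a single cell of capacity $C\to\infty$ and any Poisson predictor with finitely many report histories, each occurring at a rate of order $C^\gamma$ for its own $\gamma<1$. False alarms, misses and uncertain deadlines are allowed. We determine the optimal **prediction diversity gain** for every $m$, and give one policy, an auction with refunds, that attains it for all traffic classes at once. With lookahead $T$, splitting multiplies the diversity gain by at most $\min\{m,H_{T+1}\}$, where $H_{T+1}=1+\frac12+\dots+\frac1{T+1}$. For one explicit predictor this bound is exact for fully divisible files, and tight within a factor of four for every $m$. We also find the exact condition under which $T+1$ pieces make false alarms cost no diversity at all. Zero-error coding across independent files gives nothing beyond splitting.

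## I. A New Degree of Freedom for Proactive Networks

A network that anticipates requests can serve them early and so ride out bursts of demand. El Gamal, Tadrous and Eryilmaz [1] measured this benefit by the decay rate of the outage probability. With capacity $C$ and Poisson traffic of rate $C^\gamma$, a lookahead of $T$ slots raises this diversity gain from $1-\gamma$ to $(1+T)(1-\gamma)$. Their model requires each request to be served entirely within one slot. We ask how much that requirement costs. Three observations lead to the question.

- When predictions can be false, partial downloads hedge against outage. Suppose slightly more than $2C$ files are predicted for the next slot, and each will be requested with a small probability $p$. If the network downloads $C$ of them whole, an outage occurs once the others are requested. If it downloads half of each, nearly all of them must be requested. The expected remaining work is the same, but the outage probabilities are roughly $p^C$ and $p^{2C}$.

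- Earlier analyses do not measure this effect. Both [1] and its extended version [2] use whole service, and their error model treats a false prediction as one more request with a deadline. Partial downloads are allowed in work that minimizes a time-average convex cost [3], [5], and [4] studies average cost when predictions improve over time. Timely throughput under imperfect prediction is studied in [6]. To our knowledge, the dependence of the outage exponent on the number of pieces has not been examined.

- Deadlines no longer tell the scheduler what to do. Predictions of different ages and reliabilities compete in every slot, and each may later be confirmed, postponed or withdrawn. It is not clear in advance that one causal policy can give each of them the best possible protection.

We show that such a policy exists, compute its performance exactly, and deduce the value of splitting. The policy treats the rarity of a prediction as a budget and sells the capacity of each slot by auction. Whenever the price falls, it refunds the difference on all earlier sales.

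Allocation by budgets and prices is classical [7], and prices that never rise for a given job are central to recent work on flow time [8]. The bids of a new prediction in our auction are the Jefferson–D'Hondt quotients [9]. Our converse refines the single-burst bound of [1], and the convex minorant in Section IV is the construction used for energy harvesting transmitters [10].

Section II gives the model. Section III determines the diversity gain with $m$ pieces, and Section IV compares different values of $m$. Section V treats users with different Quality of Service (QoS) requirements. Section VI concludes.

## II. System Model

We consider one cell with slots $n=1,2,\dots$ and an integer capacity $C$ per slot. The predictor announces **candidates** and reports on each of them once per slot. Distinct candidates concern distinct files of unit size.

The possible report histories are the nodes of a finite rooted forest of height $T$, which does not depend on $C$. Node $u$ has a rate
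$$\lambda_u=\Theta(C^{\gamma_u}),\qquad \gamma_u<1,$$
and the rates of its children sum to at most $\lambda_u$. At the start of each slot, a Poisson number of new candidates appears at each root, with mean equal to the rate of that root. A candidate at a non-leaf node $u$ moves in the next slot to the child $w$ with probability $\lambda_w/\lambda_u$. With the remaining probability it is withdrawn as a false alarm. A candidate at a leaf is an **actual request**. Its file must be complete by the end of that slot, after which it leaves. All arrivals and moves are independent, and service does not affect them.

An error-free predictor with lookahead $T$ is a path of $T+1$ nodes with equal rates. Unpredicted requests form an isolated node. A path with decreasing rates describes a list of guesses that is gradually narrowed. Branching describes uncertainty about later reports, including the deadline.

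Each file consists of $m$ equal **pieces**, and a slot carries at most $mC$ pieces to the candidates present. The case $m=1$ is whole service, as in [1]. We write $m=\infty$ when arbitrary fractions may be delivered. Cache space is unlimited. A policy knows the forest, the rates and all reports so far, and it may randomize.

We call each leaf $v$ a **class**. If its path from the root is $v_0,\dots,v_k=v$, we call $k$ its lookahead. The **rarity** of node $u$ is $a_u=1-\gamma_u$. When the class is fixed we write $a_j=a_{v_j}$, so that
$$0<a_0\le a_1\le\dots\le a_k .$$
Let $P_v(n)$ be the probability that a request of class $v$ expires incomplete in slot $n$, and let $P_v=\limsup_n P_v(n)$. Following [1], the **diversity gain** of class $v$ is
$$d_v=\liminf_{C\to\infty}\frac{-\log P_v}{C\log C}.$$
Since there are finitely many classes, the diversity gain of the whole network is $\min_v d_v$.

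## III. Prediction Diversity with $m$ Pieces

Throughout this section $m$ is finite. Imagine a buyer who needs $m$ pieces and has received a total budget of $ma_j$ by step $j$. The diversity gain will be the least total of a nondecreasing price sequence that prevents the buyer from finishing.

Formally, take prices $0\le\pi_0\le\dots\le\pi_k$ and nonnegative integers $x_0,\dots,x_k$. Call $j$ a *step end* if $j=k$ or $\pi_j<\pi_{j+1}$. The pair $(\pi,x)$ is a **denial** for class $v$ if
$$\sum_{j=0}^k x_j\le m-1 \tag{1}$$
and
$$\sum_{i\le j}\pi_ix_i+\pi_j\ \ge\ ma_j\quad\text{at every step end } j. \tag{2}$$
Define
$$D_m(v)=\min\Big\{\sum_{j=0}^k\pi_j:\ (\pi,x)\text{ is a denial}\Big\}. \tag{3}$$

The choice $x=0$, $\pi_j=ma_j$ is always a denial. To see that the minimum is attained, fix $x$ and a partition of $\{0,\dots,k\}$ into intervals. The nonnegative nondecreasing prices that are constant on each interval and satisfy (2) at its right end form a polyhedron of denials. Finitely many such polyhedra cover all denials.

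**Service Policy (Refund Auction).** Every delivered piece carries a numerical tag. In slot $t$, the network proceeds as follows.

1. A candidate at a node of rarity $a$, holding $h$ pieces with tags $p_1,\dots,p_h$, submits bids $\beta_1>\dots>\beta_{m-h}$. The bid $\beta_z$ is the unique positive solution of
$$\phi(\beta,z):=\sum_{i=1}^h\min\{p_i,\beta\}+z\beta=ma .$$
2. The $mC$ highest bids are accepted, or all bids if there are fewer. Ties are broken arbitrarily. Each accepted bid brings one piece.
3. Let $\rho_t$ be the highest rejected bid, or $0$ if none is rejected. New pieces receive the tag $\rho_t$, and every older tag above $\rho_t$ is lowered to $\rho_t$.

The bids and tags are internal bookkeeping, and no money changes hands. The policy uses neither deadlines nor the probability that a candidate is real. Because of the refunds, a candidate never needs to save its budget for a cheaper slot.

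**Theorem 1.** *Fix a finite $m$, a class $v$ with lookahead $k$, and a slot $n>k$. Under the refund auction,*
$$P_v(n)\le e^{O(C)}\,C^{-CD_m(v)}. \tag{4}$$
*Under every policy,*
$$P_v(n)\ge e^{-O(C)}\,C^{-CD_m(v)}. \tag{5}$$
*The implied constants depend neither on $n$ nor on the policy, and the one in (4) does not depend on $m$. Hence the optimal diversity gain of class $v$ is $D_m(v)$, and the auction attains it for all classes simultaneously.*

**Proof.**

*1) Upper bound on the outage probability.* For the analysis, we keep updating the tags of candidates that have left. After slot $t$, a piece delivered in slot $t'\le t$ has the tag $\min\{\rho_{t'},\dots,\rho_t\}$. The auction has three properties.

(a) If $\rho_t>0$, exactly $mC$ pieces are delivered in slot $t$.

(b) The tags of a candidate sum to at most $m$ times its most recent rarity.

(c) If a candidate of rarity $a$ is present in slot $t$ and remains incomplete, then after that slot its tags together with $\rho_t$ sum to at least $ma$.

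Property (a) holds because some bid was rejected. A candidate that wins $z$ pieces in slot $t$ ends the slot with tags summing to $\phi(\rho_t,z)$. If $z\ge1$, then $\rho_t\le\beta_z$, which gives (b). If it wins nothing, its tags have not risen and its rarity has not fallen, so (b) persists. If it remains incomplete, its bid $\beta_{z+1}$ was rejected. Then $\rho_t\ge\beta_{z+1}$, so $\phi(\rho_t,z)+\rho_t=\phi(\rho_t,z+1)\ge ma$. This is (c).

Now suppose a request of class $v$ expires incomplete in slot $n$. Let $x_j$ be the number of pieces it received in slot $n-k+j$, and put
$$\pi_j=\min\{\rho_{n-k+j},\dots,\rho_n\}.$$
These prices are nondecreasing, and (1) holds. Let $j$ be a step end and $t=n-k+j$. Then $\rho_t=\pi_j$, and $\rho_t$ is smaller than each of $\rho_{t+1},\dots,\rho_n$. No tag issued up to slot $t$ therefore changes in slots $t+1,\dots,n$. Property (c) in slot $t$ is thus exactly (2). So $(\pi,x)$ is a denial, and $\sum_j\pi_j\ge D_m(v)$.

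By (a), the tags of all pieces delivered in slots $n-k,\dots,n$ sum to $mC\sum_j\pi_j$ after slot $n$. These pieces belong to candidates that arrived in slots $n-2T,\dots,n$. Let $Z$ be the sum, over all candidates arriving in those slots, of the rarity of the last node that the candidate ever visits. By (b), the outage implies
$$Z\ge C\sum_j\pi_j\ge CD_m(v).$$

The numbers of candidates with a given arrival slot and a given last node $u$ are independent Poisson variables, with means at most $\lambda_u$. Consequently
$$\mathbb E\big[C^Z\big]\le\exp\Big((2T+1)\sum_u\lambda_uC^{a_u}\Big)=e^{O(C)}.$$
Markov's inequality gives (4).

*2) A burst that follows the least served candidates.* Fix any policy and integers $M_0\ge\dots\ge M_k\ge1$ with $M_0=O(C)$. Put $M_{k+1}=0$. Let $\mathcal L$ be the following event.

- Exactly $M_0$ candidates appear at $v_0$ in slot $n-k$. Call this group $G_0$.
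- For $j=1,\dots,k$, let $G_j$ consist of the $M_j$ members of $G_{j-1}$ with the least service before slot $n-k+j$, with ties broken by a fixed rule. All members of $G_j$ move to $v_j$ in that slot.

Each group is determined before its members move, so
$$\Pr(\mathcal L)=e^{-\lambda_{v_0}}\frac{\lambda_{v_0}^{M_0}}{M_0!}\prod_{j=1}^k\Big(\frac{\lambda_{v_j}}{\lambda_{v_{j-1}}}\Big)^{M_j}.$$
Using $M_0!\le M_0^{M_0}$ and summing by parts, we get
$$\Pr(\mathcal L)\ge e^{-O(C)}\,C^{-\sum_{j=0}^k a_j(M_j-M_{j+1})}. \tag{6}$$
This estimate also holds when $m=\infty$.

*3) Lower bound on the outage probability.* We choose the $M_j$ so that $\mathcal L$ forces an outage. Take a denial attaining (3). Its step ends $e_1<\dots<e_B=k$ divide $\{0,\dots,k\}$ into blocks. Let block $b$ have length $\tau_b$ and price $p_b$, and let $y_b$ be the sum of the $x_j$ over it. Condition (2) reads
$$\sum_{r\le b}y_rp_r+p_b\ge ma_{e_b},\qquad b=1,\dots,B. \tag{7}$$

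We have $0<p_1<\dots<p_B$, where positivity follows from (7). Every small perturbation of $p$ that respects (7) is therefore still a denial. So $p$ is a local, and hence global, minimizer of $\sum_b\tau_bp_b$ over $\mathbb R^B$ subject to (7) alone. Linear programming duality supplies $\mu_1,\dots,\mu_B\ge0$ with
$$y_b\sum_{r\ge b}\mu_r+\mu_b=\tau_b\quad\text{for all }b,\qquad m\sum_ba_{e_b}\mu_b=D_m(v).$$
Put $\nu_b=\lfloor mC\mu_b\rfloor+1$ and $N_b=\sum_{r\ge b}\nu_r$. Then
$$y_bN_b+\nu_b>mC\tau_b. \tag{8}$$
Set $M_j=N_b$ for $j$ in block $b$. The sum in (6) becomes $\sum_ba_{e_b}\nu_b=CD_m(v)+O(1)$.

Let $Y_b=y_1+\dots+y_b$ and $Y_0=0$. We claim that, on $\mathcal L$, the $N_b$ group members enter block $b$ with at most $Y_{b-1}N_b$ pieces in total. This is clear for $b=1$. If it holds for $b$, then by (8) they finish the block with fewer than
$$Y_bN_b+\nu_b \tag{9}$$
pieces. For $b<B$, the $\nu_b$ best served members are now removed from the group. If each removed member holds at least $Y_b+1$ pieces, (9) leaves at most $Y_bN_{b+1}$ for the rest. Otherwise some removed member holds at most $Y_b$ pieces, and so does every remaining member. In both cases the claim holds for $b+1$.

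Finally, $N_B=\nu_B$. By (9), some member of the last group ends slot $n$ with at most $Y_B$ pieces, and $Y_B\le m-1$ by (1). This member is an incomplete request of class $v$. Hence $P_v(n)\ge\Pr(\mathcal L)$, which proves (5). ∎

## IV. The Splitting Gain

We first evaluate the two extreme cases. Let $S_{-1},S_0,\dots,S_k$ be the values of the greatest convex minorant of the points
$$(-1,0),\ (0,a_0),\ \dots,\ (k,a_k),$$
and let $s_j=S_j-S_{j-1}$ be its slopes. Then $S_{-1}=0$, $S_j\le a_j$, and $0<s_0\le\dots\le s_k$. Moreover, $S_j=a_j$ whenever $j=k$ or $s_j<s_{j+1}$.

**Theorem 2.** *The optimal diversity gains of class $v$ for whole and for fully divisible files are*
$$D_1(v)=\sum_{j=0}^ka_j,\qquad D_\infty(v)=\Big(\sum_{j=0}^k\sqrt{s_j}\Big)^2 .$$
*The refund auction with $m=C$ pieces attains $D_\infty(v)$ for all classes simultaneously. For every finite $m$,*
$$D_m(v)\le D_\infty(v)\le\Big(1+\frac{2\ln(1+m(k+1))}{m}\Big)D_m(v). \tag{10}$$

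**Proof.** For $m=1$, a denial has $x=0$. If $e$ is the first step end at or after $j$, then $\pi_j=\pi_e\ge a_e\ge a_j$. The choice $\pi_j=a_j$ is a denial, which proves the first formula.

Let $U=\sum_j\sqrt{s_j}$. For the divisible converse, use the event $\mathcal L$ with $M_j=\lfloor CU/\sqrt{s_j}\rfloor+1$. Slot $n-k+j$ raises the average service in the group by at most $C/M_j$. Removing the best served members cannot raise it. The final average is thus at most $\sum_jC/M_j<1$, and an outage occurs. Since $M_j>M_{j+1}$ implies $a_j=S_j$, the sum in (6) is
$$\sum_jS_j(M_j-M_{j+1})=\sum_js_jM_j=CU^2+O(1).$$
No divisible policy has a diversity gain above $U^2$. In particular, $D_m(v)\le U^2$.

Next take a denial of total price $D=D_m(v)$. Put
$$\eta=\frac{D}{m(k+1)},\qquad w_j=\frac1{\pi_j+\eta},\qquad g_j=\frac1m\Big(\sum_{i\le j}\pi_ix_i+\pi_j\Big),$$
with $w_{k+1}=g_{-1}=\pi_{-1}=0$. The differences $w_j-w_{j+1}$ are nonnegative and vanish except at step ends, where $S_j\le a_j\le g_j$. Summing by parts twice,
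$$\sum_js_jw_j\le\sum_j(g_j-g_{j-1})w_j=\frac1m\sum_j\frac{\pi_jx_j+\pi_j-\pi_{j-1}}{\pi_j+\eta}\le\frac{m-1+L}{m},$$
where $L=\ln(1+m(k+1))$. The last step uses (1) and
$$\sum_j\frac{\pi_j-\pi_{j-1}}{\pi_j+\eta}\le\int_0^{D}\frac{dp}{p+\eta}=L .$$
Also $\sum_j1/w_j=(1+1/m)D$. By the Cauchy–Schwarz inequality,
$$U^2\le\Big(1+\frac1m\Big)\frac{m-1+L}{m}\,D\le\Big(1+\frac{2L}m\Big)D .$$
Thus $D_m(v)\to U^2$ as $m\to\infty$. Since (4) is uniform in $m$, the auction with $m=C$ attains $U^2$. This proves the second formula and (10). ∎

We can now answer the question of Section I.

**Theorem 3.** *Let $v$ be a class with lookahead $k$, and let $H=H_{k+1}$.*

*(i) $D_\infty(v)>D_1(v)$ if and only if $a_0<a_k$.*

*(ii) For $1\le m\le\infty$,*
$$D_1(v)\le D_m(v)\le\min\{m,H\}\,D_1(v).$$

*(iii) The predictor consisting of one path with rates $C^{1-a_j}$, where $a_j=\frac12\sum_{i=0}^j(k+1-i)^{-2}$, satisfies*
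$$D_\infty=H\,D_1\qquad\text{and}\qquad D_m\ge\tfrac14\min\{m,H\}\,D_1\quad\text{for every }m.$$

**Proof.** (i) If all slopes are equal, then $D_\infty=(k+1)a_k$, which exceeds $\sum_ja_j$ exactly when $a_0<a_k$. Suppose the slopes are not all equal. Then $a_0<a_k$, because constant rarities give equal slopes. If $e$ is the last index with $s_e=s_j$, then
$$a_j\le a_e=S_e\le\sum_{i:\,s_i\le s_j}\sqrt{s_is_j}.$$
Summing over $j$ omits at least one positive term of $D_\infty=\sum_{i,j}\sqrt{s_is_j}$. Hence $D_1<D_\infty$.

(ii) Whole service is allowed for every $m$, so $D_1\le D_m$. For finite $m$, the denial $x=0$, $\pi_j=ma_j$ gives $D_m\le mD_1$. By the Cauchy–Schwarz inequality,
$$D_m\le D_\infty\le\Big(\sum_j\frac1{k+1-j}\Big)\sum_j(k+1-j)s_j=H\sum_jS_j\le HD_1 .$$

(iii) The increments $\frac12(k+1-j)^{-2}$ increase with $j$, so they are the slopes $s_j$. Therefore $D_\infty=H^2/2$ and $D_1=H/2$. For finite $m$,
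$$2\ln(1+m(k+1))\le2\ln m+2\ln(k+2)\le m+2H .$$
Now (10) gives $D_m/D_1\ge mH/(2m+2H)\ge\frac14\min\{m,H\}$. ∎

Two consequences follow.

1. Suppose predictions are correct and state the deadline from the start. Then $a_0=a_k$, and $D_m=(k+1)a_k$ for every $m$. The error-free diversity gains of [1] lose nothing by whole service.

2. Fix $\theta\in(0,1)$. To guarantee $D_m\ge\theta D_\infty$ for all classes of lookahead $k$, a number of pieces **logarithmic in the lookahead** is necessary and sufficient. Parts (ii) and (iii) require $m\ge\theta H_{k+1}$. By (10), it is enough that $m$ be a sufficiently large multiple of $H_{k+1}$, the multiple depending only on $\theta$.

An error-free predictor with the same lookahead and the same rate of actual requests would achieve $(k+1)a_k$. The next result shows when a fallible predictor does equally well.

**Theorem 4.** *For every $m$, $D_m(v)\le(k+1)a_k$. For $m=1$, equality holds if and only if $a_0=a_k$. For $m=k+1$ and for $m=\infty$, equality holds if and only if*
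$$a_j\ge\frac{j+1}{k+1}\,a_k\qquad\text{for all }j. \tag{11}$$

**Proof.** The case $m=1$ follows from Theorem 2. By the Cauchy–Schwarz inequality, $D_\infty\le(k+1)\sum_js_j=(k+1)a_k$. Equality holds exactly when the minorant is a straight line, which is (11). Since $D_m\le D_\infty$, it remains to show that (11) suffices for $m=k+1$.

Take any denial and let $h_j=\sum_{i\le j}x_i$. Let $j$ be the first step end with $h_j\le j$. It exists because $h_k\le k$. Every earlier step end $e$ has $h_e\ge e+1$, and $\pi_{e+1}-\pi_e=0$ at all other indices. By (11), (2) and summation by parts,
$$\begin{aligned}(j+1)a_k\le(k+1)a_j&\le\pi_j(h_j+1)-\sum_{e<j}(\pi_{e+1}-\pi_e)h_e\\&\le\pi_j(j+1)-\sum_{e<j}(\pi_{e+1}-\pi_e)(e+1)=\sum_{i\le j}\pi_i .\end{aligned}$$
The first $j+1$ prices thus average at least $a_k$. Since the prices are nondecreasing, so do all $k+1$ of them. ∎

We illustrate these results with the error rates of [1]. Actual requests have rate $C^\gamma$. Predictions have rate $C^{\gamma'}$ and lookahead $T\ge1$, and missed requests have rate $C^{\gamma''}$, where $\gamma''<\gamma\le\gamma'<1$. Suppose that the network learns which predictions are real only in their deadline slot.

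The missed requests form a class with diversity gain $1-\gamma''$. The predicted class has $a_0=\dots=a_{T-1}=1-\gamma'$ and $a_T=1-\gamma$. For this class,
$$D_1=T(1-\gamma')+1-\gamma,$$
$$D_\infty=\begin{cases}(1+T)(1-\gamma),&\gamma'-\gamma\le\dfrac{1-\gamma}{1+T},\\[2mm]\big(\sqrt{T(1-\gamma')}+\sqrt{\gamma'-\gamma}\big)^2,&\text{otherwise.}\end{cases}$$
So false predictions can outnumber true ones by a factor of $C^{(1-\gamma)/(1+T)}$ with no loss of diversity. By Theorem 4, $T+1$ pieces are enough for this.

The table evaluates these formulas for $T=4$ and $\gamma=0.75$. Its second column is the corresponding term in [1], where false predictions must also be served by their deadlines. The difference between the last two columns is due to splitting alone.

| $\gamma'$ | $(1+T)(1-\gamma')$ | Whole files, $D_1$ | Divisible files, $D_\infty$ |
|---|---|---|---|
| 0.75 | 1.25 | 1.25 | 1.25 |
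| 0.80 | 1.00 | 1.05 | 1.25 |
| 0.90 | 0.50 | 0.65 | 1.04 |
| 0.95 | 0.25 | 0.45 | 0.80 |

One might try to hedge further by broadcasting combinations of the predicted files. Let the files be independent uniform strings of $F$ bits, independent of the reports. In slot $t$ the network broadcasts $CF$ bits $X_t$, computed from the reports and the files announced so far. Every device knows the reports and the policy's random choices, and stores all broadcasts. A request is satisfied if, given the reports and those choices, its file can be decoded with zero error by its deadline. The following is in the spirit of the optimality of uncoded single-user caching for independent files [11].

**Lemma 5.** *No such coding scheme gives class $v$ a diversity gain above $D_\infty(v)$.*

**Proof.** Condition on the reports and the random choices. Number the files $W_1,W_2,\dots$ in order of arrival, and put
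$$f_q(t)=\frac1F\,I(W_q;X_1,\dots,X_t\mid W_1,\dots,W_{q-1}).$$
This number is determined by the reports and choices up to slot $t$. It is zero before candidate $q$ arrives, is nondecreasing in $t$, and is at most one. It equals one if $W_q$ can be decoded. Let $W$ denote all files announced by slot $t$. The chain rule gives
$$\sum_q\big(f_q(t)-f_q(t-1)\big)=\frac1F\,I(W;X_t\mid X_1,\dots,X_{t-1})\le C .$$
Delivering the fraction $f_q(t)-f_q(t-1)$ to each candidate present is therefore a causal divisible policy. It satisfies every request that the code satisfies, so Theorem 2 applies. ∎

## V. Different QoS Users: No Tradeoff in Diversity

Classes may belong to different users. The pieces of a file may also be successive quality layers, delivered in order. For $1\le\ell\le m$, let $d_{v,\ell}$ be the diversity gain of the event that a request of class $v$ expires with fewer than $\ell$ pieces. Protecting one class or layer turns out to cost the others no diversity.

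**Theorem 6.** *Let $m$ be finite. Every policy satisfies*
$$d_{v,\ell}\le\frac m\ell\,D_\ell(v)\qquad\text{for all classes }v\text{ and all }1\le\ell\le m,$$
*and the refund auction attains all of these bounds simultaneously.*

**Proof.** In the proof of Theorem 1, the number of pieces that a request needs is used twice. It verifies (1) in part 1), and it identifies the outage at the end of part 3). Replace (1) by $\sum_jx_j\le\ell-1$, keeping (2) and the auction unchanged. Both bounds then hold for the present event, with the minimum (3) taken over the modified denials. Multiplying the prices by $\ell/m$ maps these bijectively onto the denials for files of $\ell$ pieces. The modified minimum is therefore $(m/\ell)D_\ell(v)$. ∎

For example, take a primary user with rate $C^{\gamma^p}$ and error-free lookahead $T$, and an unpredicted secondary user with rate $C^{\gamma^s}$, where $\gamma^s<\gamma^p<1$. The auction gives them $(1+T)(1-\gamma^p)$ and $1-\gamma^s$, which is what each would obtain with the cell to itself. The secondary gain stays $1-\gamma^s$ when the primary uses any fallible predictor of Section II.

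For comparison, the good citizen policy analyzed in [2, Theorem 6] is shown to give the secondary at least $\max\{1-\gamma^p,(1-\gamma^s)/2\}$ when $T=1$. The settings differ in one respect. That policy fixes the primary's share without looking at the secondary traffic, whereas the auction sees both users and may serve the secondary first.

## VI. Conclusions

We have determined how prediction diversity depends on the granularity of service. Whole service is optimal when predictions are correct and state their deadlines. For general predictors in our model it can lose a factor as large as $H_{T+1}$, and no larger. Logarithmically many pieces recover any fixed fraction of the divisible optimum. For each number of pieces, one auction is optimal for every class and every quality layer.

These results concern the polynomial scaling of [1], with a fixed finite predictor and rates polynomially below capacity. The bounds of Theorem 1 leave factors $e^{O(C)}$ undetermined, and these may matter at moderate capacities. In the linear scaling of [2] they are of the same order as the outage exponent itself. The exact value of splitting in that regime remains open, as does its value when caches are limited.
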